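# Short Proofs of the Bartlett–Kulkarni Conditions for Smoothing Noisy Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the deterministic conditions of Bartlett and Kulkarni for the success of least squares smoothing. The proof rests on one identity: as the data move along the noise direction, the difference between the losses of two models is affine. When modelling error is allowed, the original hypothesis on the model class can be dropped. The printed theorem needs two corrections, and we show by examples that it is false without them. For convex classes we prove it exactly as printed. We also derive the covering number bound for convex classes and random noise, in a stronger form, directly from Hoeffding's inequality.

## 1 Introduction

This paper concerns the recovery of a function $m$ from observations $y_i=m(x_i)+e_i$ by least squares over a class $F$. The main theorem of Bartlett and Kulkarni [1, Theorem 4] treats an arbitrary fixed noise sequence. It says that if least squares fails, then infinitely often some inaccurate model is strongly correlated with the noise. It asserts the converse when the noise has bounded power and differences of models can be scaled down within $F$. Part 1 covers targets in $F$, and part 2 covers arbitrary targets.

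We obtain all four implications from one identity. The forward implications share a single line. The converse of part 1 becomes one chain of inequalities, with no limiting argument. The converse of part 2, whose proof is omitted in [1], follows from a new observation: least squares must fail on one of the two targets obtained by adding or subtracting a third of the noise. This uses no property of $F$.

The theorem cannot be proved word for word in general, because it is false in two respects. The inaccurate model must be allowed to lie in the closure of $F$, as the estimate does. Also, under the scaling hypothesis alone, the target on which least squares fails must be allowed to depend on the sample size. We prove the theorem with these two corrections and no added hypothesis. Neither correction is needed for convex classes. Nor is either needed in part 2 when the inputs are distinct and the noise has bounded power. The main probabilistic result [1, Theorem 6] is correct, and we prove it in full.

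The forward implications are the familiar basic inequality of least squares (see, for example, [3]), and the scaling step in part 1 comes from [1]. Viewing the least loss as an envelope of affine functions is classical in the study of nearest points [4]. Chatterjee [5] and Bellec [6] give deterministic descriptions of the distance between the estimate and a given target. In contrast, our argument for part 2 compares excess errors on two targets, and we have not seen it elsewhere. For random noise, we keep the quadratic term supplied by convexity, as in [7, 8]. All comparisons are with the conference text [1]; we have not had access to the text of the journal version [2].

## 2 Targets and Estimators

Fix a nonempty class $F$ of real functions on a set $X$, inputs $x_1,x_2,\ldots$ in $X$, and real noise values $e_1,e_2,\ldots$. At time $n$ we identify a function with its values at $x_1,\ldots,x_n$, and write

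$$\langle a,b\rangle_n=\frac1n\sum_{i=1}^n a_ib_i,\qquad \|a\|_n^2=\langle a,a\rangle_n .$$

Let $K_n$ be the closure of $F$ in $\mathbb R^n$. A *best approximation* to a vector is a point of $K_n$ nearest to it. An *empirical estimator* returns a best approximation to the data $y=m+e$. The *excess error* of $g\in K_n$ on the target $m$ is $\|g-m\|_n^2-\inf_{h\in F}\|h-m\|_n^2$.

**Definition 1** *A* target sequence *is a sequence of functions $m_n:X\to\mathbb R$ for which $\inf_{h\in F}\|h-m_n\|_n$ is bounded. It is* fixed *if $m_n$ does not depend on $n$. An estimator* fails *on the sequence if its excess error on $m_n$ at time $n$ does not tend to zero.*

*An estimator* smooths $F$ *if it fails on no fixed sequence in $F$. It* optimizes over $F$ *if it fails on no fixed target sequence. We add* uniformly *if the same holds without the word "fixed".*

The fixed notions are those of [1]: since the approximation error is bounded, it does not matter whether we compare distances or their squares. Uniform smoothing means that, for every $\epsilon>0$ and all large $n$, the estimator $\epsilon$-smooths $F$ in the sense of [1].

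**Definition 2** *A point $f\in K_n$ is an* $\epsilon$-witness *for $m$ at time $n$ if, for some best approximation $p$ to $m$,*

$$\epsilon<\|f-m\|_n^2-\|p-m\|_n^2\le 2\langle f-p,e\rangle_n. \tag{1}$$

*A target sequence is* witnessed *if, for some $\epsilon>0$ and infinitely many $n$, the target $m_n$ has an $\epsilon$-witness at time $n$.*

This is inequality (2) of [1]. If $m\in F$, then $p=m$, and it becomes inequality (1) of [1]. The strict inequality is immaterial, because $\epsilon$ may be decreased.

**Definition 3** *The class $F$ is* scalable *if there is a $\rho>0$ such that every difference $d\in F-F$ has a multiple $\tau d\in F-F$ with $\rho<\tau<1-\rho$.*

This is the hypothesis used for both converses in [1].

## 3 Deterministic Conditions

**Theorem 4** *If some empirical estimator fails on a target sequence, then that sequence is witnessed.*

*Conversely, suppose that $\limsup_n\|e\|_n<\infty$ and that $(m_n)$ is witnessed.*

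1. *If every $m_n$ is in $F$ and $F$ is scalable, then no empirical estimator smooths $F$ uniformly.*
2. *For arbitrary $F$, no empirical estimator optimizes over $F$ uniformly. If $(m_n)$ is fixed and the $x_i$ are distinct, then no empirical estimator optimizes over $F$.*
3. *If every $K_n$ is convex, then every empirical estimator fails on $(m_n)$ itself.*

The first assertion contains both forward implications of [1], and parts 1 and 2 are the two converses. Part 3 gives both converses with fixed targets for convex classes. The inputs are always distinct in the systems applications of [1], where $x_i=(u_1,\ldots,u_i)$.

**Proof:** Fix $n$ and drop it from the notation. Given a best approximation $p$ to $m$, put

$$R(g)=\|g-m\|^2-\|p-m\|^2,\qquad C(g)=2\langle g-p,e\rangle .$$

Expanding the squares gives

$$L_g(t):=\|g-m-te\|^2-\|p-m-te\|^2=R(g)-tC(g). \tag{2}$$

The estimate $q$ satisfies $L_q(1)\le L_p(1)=0$, so it is an $\epsilon$-witness whenever $R(q)>\epsilon$. This proves the first assertion, for every choice of $p$.

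For the converses, choose $E>0$ with $\|e\|_n\le E$ for all $n$. Consider any of the infinitely many times at which $\epsilon<R(f)\le C(f)$ for some $f\in K$ and some $p$.

**1.** Here $p=m$, so $d=f-m$ satisfies

$$\|d\|^2>\epsilon,\qquad 2\langle d,e\rangle-(1-\rho)\|d\|^2>\rho\epsilon .$$

These inequalities are strict, so we can keep them while replacing $f$ by a nearby member of $F$. Choose $a,b\in F$ with $a-b=\tau d$ and $\rho<\tau<1-\rho$. On the target $b$, the estimate $q$ fits the data at least as well as $a$ does. Hence

$$2E\|q-b\|\ \ge\ 2\langle q-b,e\rangle-\|q-b\|^2\ \ge\ 2\tau\langle d,e\rangle-\tau^2\|d\|^2\ >\ \rho^2\epsilon .$$

So the estimator fails on any sequence in $F$ that uses these targets $b$ at these times.

**2.** For each observed input $z$, let $\bar e(z)$ be the average of the $e_i$ with $i\le n$ and $x_i=z$. Extend $\bar e$ arbitrarily to $X$. Then $\|\bar e\|\le E$, and $\langle g,\bar e\rangle=\langle g,e\rangle$ for all $g\in K$. By (2), the estimate for the target $m+s\bar e$ minimizes $L_g(s+1)$ over $g\in K$, and the excess error of any $g$ on that target is at least $L_g(s)$.

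Let $u$ and $v$ be the estimates for $s=-1/3$ and $s=1/3$, and let $r$ be the larger of their excess errors. Since each $L_g$ is affine,

$$
\begin{aligned}
0\le 9L_u(0)&=6L_u(-\tfrac13)+3L_u(\tfrac23)\\
&\le 6r+3L_v(\tfrac23)\\
&=6r+2L_v(\tfrac13)+L_v(\tfrac43)\\
&\le 8r+L_f(\tfrac43)\ <\ 8r-\epsilon/3 .
\end{aligned}
$$

Thus $r>\epsilon/24$, and the estimator fails on one of the two sequences $m\pm\bar e/3$. Both have bounded approximation error. If the inputs are distinct, we can take $\bar e(x_i)=e_i$ for all $i$, so both sequences are fixed whenever $m$ is.

**3.** If $z^*$ is the best approximation to $z$ in the convex set $K$, then

$$\|g-z^*\|^2\le\|g-z\|^2-\|z^*-z\|^2\qquad\text{for all } g\in K. \tag{3}$$

(This says that $\|z^*+t(g-z^*)-z\|^2$ has nonnegative derivative at $t=0$.) Let $q$ be the estimate for $m$. Taking $z=m$ gives $C(q)\le 2E\sqrt{R(q)}$. Taking $z=y$ gives $\|f-q\|^2\le L_f(1)-L_q(1)\le C(q)$. Therefore

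$$\epsilon<C(f)\le C(q)+2E\sqrt{C(q)},$$

and $R(q)$ cannot tend to zero along these times. ∎

In [1] the witness is required to lie in $F$ itself. Under the hypotheses of each converse above, failure also produces such a witness.

- In part 1, the model $a$ is a $\rho^2\epsilon$-witness for $b$.
- In part 2, suppose the estimate $q$ for $m$ has $R(q)>\epsilon$. Since $C(q)\le4E\|p-y\|$ is bounded, some $\delta\in(0,1)$ independent of $n$ has $\delta C(q)<\epsilon/2$. For each best approximation $p'$ to $m+\delta\bar e$, the affine function $L_q-L_{p'}$ exceeds $\epsilon/2$ at $\delta$ and is nonpositive at $1$. It is therefore negative at $1+\delta$. The points $p'$ form a compact set, so members of $F$ near $q$ are $\epsilon/2$-witnesses for $m+\delta\bar e$, for every $p'$.
- In part 3, inequality (3) gives $R(q)+\|q-p\|^2\le C(q)$. If $R(q)>\epsilon$, both inequalities in (1) are strict at $q$, so they hold at nearby members of $F$. This needs no condition on the noise.

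In particular, Theorem 4 of [1] holds exactly as printed for convex $F$.

## 4 Two Counterexamples

The first example shows that the forward implication in part 1 of [1] can fail if witnesses must lie in $F$.

**Example 5** Take $X=\mathbb N$, $x_i=i$ and $e_i=1$. Let $F$ consist of $0$ and the functions $g_t=2+t\mathbf 1_{\{1\}}$ for $0<t\le1$. On the target $0$, an empirical estimator may return the constant $2\in K_n$, and so fail.

However, no fixed target in $F$ is witnessed by members of $F$. For the target $0$, we have $\|g_t\|_n^2>2\langle g_t,e\rangle_n$. For the target $g_t$, the difference $0-g_t$ has negative correlation with $e$, and $\|g_s-g_t\|_n^2\le1/n$ for all $s$. ∎

The second example shows that both converses in [1] can fail for fixed targets. The gap in the original argument is that the scaled pair of models depends on $n$.

**Example 6** Take $X=\{0,1,2\}$, and write $(s,t)$ for the function with values $0,s,t$ at these three points. Let

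$$F=\{(s,t):s\ge t^2\}\ \cup\ \{(0,\,2\cdot k!):k\ge1\}.$$

This class is closed. It is scalable, because every $(s,t)$ is the difference of $(\sigma+s,t)$ and $(\sigma,0)$, which lie in $F$ for large $\sigma$.

Let $J(j)$ be the least factorial that is at least $j$. At time $1$ the input is $1$. At time $J(j)^3+j$, for each $j\ge1$, the input is $2$ and the noise is $2j-1$. All other inputs and noise values are $0$.

At time $n\ge2$, let $j$ count the occurrences of the input $2$ so far, and put $J=J(j)$. Then

$$n>J^3\ge j^3,\qquad \sum_{i\le n}e_i=j^2,\qquad \sum_{i\le n}e_i^2\le4j^3,$$

so $\|e\|_n\le2$. When $j=k!$ and $n=j^3+j$, the model $f=(0,2j)$ satisfies

$$\|f\|_n^2=2\langle f,e\rangle_n=4j^3/n\ge2 .$$

Both conditions of [1] therefore hold for the fixed target $0$.

Nevertheless, every empirical estimator succeeds on every fixed target $m$. Put $s_0=m(1)$ and $t_0=m(2)$. The estimate minimizes

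$$\Phi(s,t)=(s-s_0)^2+j(t-t_0)^2-2j^2t$$

over $F$. With $w=2|t_0|+1$, we have $\Phi(w^2,w)=-(4|t_0|+2)j^2+O(j)$. On the other hand, uniformly for $t\ge2j$,

$$\Phi(0,t)\ge jt\,(t-2j-2|t_0|)\ge-4|t_0|j^2-O(j).$$

So for large $n$ the estimate $(s,t)$ has $\Phi(s,t)<0$, and hence $t>0$, and one of two cases holds.

- If $s\ge t^2$, then $t^2\le s\le|s_0|+j\sqrt{2t}$, so $t=O(j^{2/3})$.
- Otherwise $t=2\cdot k!$ with $k!<j$, so $t$ is at most twice the factorial preceding $J$.

In both cases $t=o(J)$. All models agree at the input $0$, so the excess error is at most

$$\frac{(s-s_0)^2+j(t-t_0)^2}{n}<\frac{2j^2t}{J^3}\le\frac{2t}{J}\longrightarrow0 .$$

Thus every empirical estimator optimizes over $F$, and in particular smooths $F$. ∎

## 5 Bounds for Random Noise

Let $N(F,n,\alpha)$ be the least number of closed $\|\cdot\|_n$-balls of radius $\alpha$ that cover $F$, maximized over input sequences.

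**Theorem 7** *Let $F$ be convex, and let $e_1,\ldots,e_n$ be independent with mean zero and $|e_i|\le M$. For any inputs and any $\epsilon>0$, the probability that an empirical estimator has excess error greater than $\epsilon$ on some target is at most*

$$N\!\left(F,n,\frac{\epsilon}{12M}\right)\exp\left(-\frac{n\epsilon}{12M^2}\right).$$

This implies [1, Theorem 6], which assumes that the models and the target are bounded by $B$, and has $28B+12M$ in place of $12M$ and $54(B+M)^2$ in place of $12M^2$. The proof there imports a Bernstein-type ratio inequality and a variance bound. We need only Hoeffding's inequality [9]: for any fixed $v\in\mathbb R^n$ and $t>0$,

$$\Pr\big(\langle v,e\rangle_n>t\|v\|_n\big)\le\exp\big(-nt^2/(2M^2)\big).$$

**Proof:** Write $N$ for the covering number, which we may assume finite. The $N$ closed balls cover $K$, so $N^2$ closed balls of diameter $\epsilon/(3M)$ cover $K-K$. From each of these, select the point of least norm.

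Suppose the estimate $q$ has $R(q)>\epsilon$ on some target. By (2) and (3), the difference $d=q-p$ satisfies

$$\epsilon+\|d\|^2<2\langle d,e\rangle. \tag{4}$$

Let $v$ be the point selected from a ball containing $d$. Then $\|v\|\le\|d\|$ and $2\langle d-v,e\rangle\le2\epsilon/3$, so

$$2\langle v,e\rangle>\epsilon/3+\|v\|^2\ge2\sqrt{\epsilon/3}\,\|v\| .$$

By Hoeffding's inequality, this holds for some selected point with probability at most $N^2\exp(-n\epsilon/(6M^2))$. The theorem follows because a probability is at most its square root. ∎

The same proof applies to nonconvex classes. If the targets lie in $F$, then (1) gives (4) with $2e$ in place of $e$, so the bound holds with $2M$ in place of $M$.

If instead the targets are arbitrary and $F$ is bounded by $B$, then (1) gives $2\langle v,e\rangle>\epsilon/3$ with $\|v\|\le2B$. The bound becomes $N\exp(-n\epsilon^2/(576B^2M^2))$, which is [1, Theorem 5] up to constants. The constants printed there cannot be attained. For $n=B=M=\epsilon=1$, $F=\{-1,1\}$, $m=1/2$ and a random sign as noise, the failure probability is $1/2$, while the printed bound is $2\exp(-2)<1/2$.
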